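\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbf{K}}
\def\Q{\mathbf{Q}}
\def\y{\mathbf{y}}
\def\m{\mathfrak{m}}

\title[Dimension thresholds for certificates of convexity]{Dimension thresholds for certificates of convexity and exact moment relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\K\subset\R^n$ be defined by concave polynomials that satisfy Slater's condition and the Archimedean condition. Under additional curvature or sum of squares hypotheses, $\K$ is known to have Lasserre's Putinar-type certificate of convexity and an exact moment relaxation. We determine the dimensions in which these additional hypotheses can be dropped. The certificate always exists if and only if $n\leq2$, and an exact relaxation always exists if and only if $n\leq3$. Both counterexamples are smooth, strictly convex bodies defined by one concave polynomial of large degree. The first, in $\R^3$, has an exact relaxation but no certificate, because of a {\it nonreal} singular point of its boundary surface. The second, in $\R^4$, comes from a nonnegative convex polynomial in three variables that is not a sum of squares of power series. We also give a sextic convex body in $\R^4$ none of whose nondegenerate descriptions has a certificate.
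\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Motivation}
Consider a basic semi-algebraic set
\begin{equation}\label{setk}
\K\,:=\,\{x\in\R^n\::\:g_j(x)\geq0,\quad j=1,\ldots,m\}.
\end{equation}
Lasserre \cite{L09} proposed to certify that $\K$ is convex by writing each polynomial $\langle\nabla g_j(Y),X-Y\rangle$ as a weighted sum of squares (SOS); see Definition \ref{def-cert}. One can search for this certificate by semidefinite programming. It also has a second use, for it shows that one of the moment relaxations $\K_r\supseteq\K$ is {\it exact}, i.e., equal to $\K$.

He called the certificate almost necessary because, under standard regularity conditions, it exists for every convex $\K$ once an arbitrary $\epsilon>0$ is added. To remove $\epsilon$ he needed more than convexity. We ask whether this is unavoidable in the most favorable situation, that of a {\it concave description}: every $g_j$ is concave on $\R^n$, and Slater's condition and the Archimedean condition hold.

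\subsection*{Background}
I. For a concave description, the certificate exists if every $-g_j$ either is SOS-convex or has a positive definite Hessian on $\K\cap\{g_j=0\}$ \cite{L09}. More expensive certificates, with denominators, are necessary and sufficient for convexity \cite{L09,L10}. Ahmadi and Parrilo \cite{AP} found all dimensions and degrees in which convexity implies SOS-convexity. This does not decide whether the certificate exists, since it may exist when $-g_j$ is not SOS-convex.

II. The relaxations $\K_r$ were introduced in \cite{Lsdr}. Helton and Nie \cite{HN} proved exactness under the two hypotheses above. Kriel and Schweighofer \cite{KS} weakened these to a Putinar representation of $-\nabla^2g_j$, or strict quasiconcavity of $g_j$ on $\K\cap\{g_j=0\}$. Thus wherever a curvature vanishes, an SOS representation is still assumed. In the other direction, nonexposed faces \cite{NPS} and certain boundary singularities \cite{GN} prevent exactness, already in the plane. Neither occurs for a strictly convex body bounded by a nonsingular level set.

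III. For a concave description and a convex objective, the moment hierarchy has finite convergence if the objective has a positive definite Hessian on $\K$ \cite{L09}, or just at the minimizer \cite{dKL}; see also \cite{DL}. A convex form in $n$ variables that is not SOS destroys finite convergence in $\R^n$, and exactness in $\R^{n+1}$ by the argument of Theorem \ref{th-rep4} below. Such forms exist by Blekherman \cite{Ble}. The smallest explicit one in the literature, due to Saunderson \cite{Sau}, has $272$ variables. Convex quaternary quartics \cite{ElK} and convex ternary sextics \cite{MW} are always SOS.

\subsection*{Contribution}
We find the exact range of dimensions for each issue.

Concerning I, every concave description with $n\leq2$ has a certificate (Theorem \ref{th-cert2}), and there is one with $n=3$ that has none (Theorem \ref{th-cert3}). In the example, a curvature of $\partial\K$ vanishes along a real curve, and the complexification of this curve passes through a nonreal singular point of the surface. For $n=4$ there is a sextic body for which no nondegenerate description, concave or not, has a certificate (Theorem \ref{th-cert4}).

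Concerning II, every concave description with $n\leq3$ has an exact relaxation, with no hypothesis on curvature (Theorem \ref{th-rep3}). So in $\R^3$ the certificate is strictly stronger than the exactness it guarantees. There is a concave description with $n=4$ that has no exact relaxation (Theorem \ref{th-rep4}), to be compared with $n=273$ from \cite{Sau}.

Concerning III, the same arguments show that finite convergence holds for all concave descriptions and all convex polynomial objectives if and only if $n\leq 2$. The same is true of Jensen's inequality for the functionals that are feasible at a sufficiently high order (Corollary \ref{cor-jensen}).

The examples in Theorems \ref{th-cert3} and \ref{th-rep4} are given by formulas with parameters that must be large or small enough. We have not tried to minimize their degrees.

\section{Notation and preliminary results}

Let $\R[X]$ be the ring of polynomials in $X=(X_1,\ldots,X_n)$, and let $\m_p$ be the ideal of the point $p\in\R^n$. A symmetric matrix polynomial is SOS if it equals $C^TC$ for some matrix polynomial $C$, and $f$ is SOS-convex if $\nabla^2f$ is SOS. With $g_0:=1$, put
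\[Q_r(g):=\Big\{\sum_{j=0}^m\sigma_jg_j\::\:\sigma_j\mbox{ SOS},\ \deg(\sigma_jg_j)\leq2r\Big\},\qquad Q(g):=\bigcup_rQ_r(g).\]
We use the same symbols when the $\sigma_j$ are SOS matrices of a given size.

\begin{ass}[Concave description]\label{ass}
Every $g_j$ is concave on $\R^n$, some point satisfies all inequalities in (\ref{setk}) strictly, and $b:=M-\Vert X\Vert^2\in Q(g)$ for some $M>0$.
\end{ass}

If $m=1$ and $\K$ is compact, the last condition holds by Schm\"udgen's theorem \cite{Schm}. Assumption \ref{ass} implies that the description is {\it nondegenerate}: $\nabla g_j(y)\neq0$ whenever $y\in\K$ and $g_j(y)=0$.

\begin{theorem}[Scherer and Hol \cite{SH}]\label{th-put}
Let Assumption \ref{ass} hold. Every symmetric matrix polynomial that is positive definite on $\K$ belongs to $Q(g)$.
\end{theorem}

\subsection{Relaxations and certificates}
Let $2r\geq\max_j\deg g_j$. A linear functional $L_\y$ on polynomials of degree at most $2r$, with moment vector $\y$, is {\it feasible of order $r$} if $L_\y(1)=1$ and $L_\y\geq0$ on $Q_r(g)$. The second condition says that the moment and localizing matrices of $\y$ are positive semidefinite. Let
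\[\K_r\,:=\,\{L_\y(X)\::\:L_\y\mbox{ feasible of order }r\}\,\supseteq\,\K.\]
For $f\in\R[X]$ of degree at most $2r$, let $f^*:=\min_\K f$, and let $\Q_r$ be the semidefinite program that minimizes $L_\y(f)$ over the same functionals \cite{L01}. Under Assumption \ref{ass}, the uniform measure on a small ball inside $\K$ is strictly feasible. Semidefinite duality therefore gives
\begin{equation}\label{duality}
\inf\Q_r=f^*\quad\Longleftrightarrow\quad f-f^*\in Q_r(g).
\end{equation}

\begin{defn}[Lasserre \cite{L09}]\label{def-cert}
A nondegenerate description (\ref{setk}) has a certificate of convexity if for every $j=1,\ldots,m$,
\begin{equation}\label{cert}
\langle\nabla g_j(Y),X-Y\rangle\,=\,\sum_{k=0}^m\sigma_{jk}\,g_k(X)+\sum_{k\neq j}\psi_{jk}\,g_k(Y)+\psi_j\,g_j(Y),
\end{equation}
where $\sigma_{jk},\psi_{jk}\in\R[X,Y]$ are SOS and $\psi_j\in\R[X,Y]$.
\end{defn}

\subsection{Convexity}
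For a $C^2$ function $f$ write
\begin{equation}\label{bregman}
\begin{aligned}
D_f(x,y)&:=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\\
&\phantom{:}=\int_0^1(1-s)\,(x-y)^T\nabla^2f(y+s(x-y))\,(x-y)\,ds.
\end{aligned}
\end{equation}
We need two standard facts.

(F1) A convex polynomial $f$ that is constant on a segment with direction $e$ is invariant under translations along $e$. Indeed, $f$ is constant on a line $x_0+\R e$. Hence the convex function $t\mapsto f(x+te)$ is bounded above by $\frac12f(2x-x_0)+\frac12f(x_0)$, and so is constant.

(F2) If $f$ is $C^2$ and strictly convex on a nonempty open convex set, then $\det\nabla^2f\not\equiv0$. This follows from the rank theorem, because $\nabla f$ is injective.

\subsection{From local to global representations}
The next lemma is a local-global principle in the spirit of Scheiderer \cite{Sch06}, with control of the degree. As in \cite{HN}, the tool is Theorem \ref{th-put}.

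\begin{lemma}\label{lem-global}
Let Assumption \ref{ass} hold, and fix an integer $k\geq1$ and $c>0$.

{\rm (a)} Let $\mathcal P\subset\K$ be finite and $\omega:=\prod_{p\in\mathcal P}\Vert X-p\Vert^{2k}$. Let $E$ be a symmetric matrix polynomial, positive definite on $\K\setminus\mathcal P$. If there is $\Sigma\in Q(g)$ with
\[E\,\equiv\,\Sigma+c\,\omega I\pmod{\m_p^{2k+1}}\qquad\mbox{for all }p\in\mathcal P,\]
then $E\in Q(g)$.

{\rm (b)} Let $V\subset\K$. Suppose that for each $y\in V$, the polynomials $E_y$ and $\Sigma_y\in Q_{r_0}(g)$ satisfy these hypotheses with $\mathcal P=\{y\}$. Suppose also that they have bounded degree and depend continuously on $y$. Then each $y_0\in V$ has a neighborhood in $V$ on which $E_y\in Q_r(g)$ for a fixed $r$.
\end{lemma}

\begin{proof}
(a) Choose $\eta>0$ with $\eta\omega^2\leq1$ on $\K$. Put $\chi:=(1-\eta\omega^2)^{2l}$ and $E':=E-\chi\Sigma$. On $\K$ we have $E'\succeq E-\Sigma$, and $E-\Sigma\succ0$ on a punctured neighborhood of each $p\in\mathcal P$. On the part of $\K$ outside these neighborhoods, $\chi\to0$ uniformly as $l\to\infty$. So we can fix $l$ with $E'\succ0$ on $\K\setminus\mathcal P$.

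The entries of the Kronecker product $\mathbf v:=\bigotimes_{p}(X-p)^{\otimes k}$ generate $J:=\prod_p\m_p^k$, and $U:=\mathbf v\otimes I$ satisfies $U^TU=\omega I$. The entries of $E'-c\,\omega I$ lie in $\bigcap_p\m_p^{2k+1}=J^2\prod_p\m_p$. Hence $E'=U^TFU$ for a symmetric matrix polynomial $F$ with $F(p)=cI$ for all $p\in\mathcal P$.

Let $\Pi:=\omega I-UU^T$, so that $\Pi\succeq0$ and $\Pi U=0$. At a point of $\K\setminus\mathcal P$ the kernel of $\Pi$ is the range of $U$, on which $F$ is positive definite. So at each point of $\K$ we have $F+\lambda\Pi\succ0$ for all large $\lambda$. By compactness, one $\lambda$ works on all of $\K$. Theorem \ref{th-put} now gives
\begin{equation}\label{glue}
E\,=\,\chi\Sigma+U^T(F+\lambda\Pi)U\,\in\,Q(g).
\end{equation}

(b) Keep the values of $\eta,l,\lambda$ found for $y_0$. By expanding in powers of $X-y$, we can choose $F_y$ of bounded degree and continuous in $y$. Among symmetric matrix polynomials of bounded degree, those positive definite on $\K$ form an open set. So $F_{y_0}+\lambda\Pi_{y_0}$ is interior to a simplex whose vertices all lie in some $Q_{r_1}(g)$. This simplex contains $F_y+\lambda\Pi_y$ for $y$ near $y_0$, and (\ref{glue}) gives the result.
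\end{proof}

\subsection{Matrices in two variables}
For results of the type of part (b) below, see Fernando \cite{Fer} and Fernando, Ruiz and Scheiderer \cite{FRS}. We include a proof by the classical method of enlarging a lattice.

\begin{lemma}\label{lem-factor}
Let $H$ be a real symmetric $2\times2$ matrix function of $(x_1,x_2)$ with $\det H\not\equiv0$.

{\rm (a)} If $H$ is polynomial and $H\succeq0$ on $\R^2$, then $H=C^TH'C$ for $2\times2$ matrix polynomials $C,H'$ such that $H'\succeq0$ on $\R^2$ and $\det H'$ has finitely many real zeros.

{\rm (b)} If $H$ is analytic and $H\succeq0$ near $0$, then $H=C^TC$ near $0$ for a real analytic $4\times2$ matrix $C$.
\end{lemma}

\begin{proof}
Let $A:=\R[X_1,X_2]$ in (a), and let $A:=\C\{X_1,X_2\}$ be the ring of convergent power series in (b). A bar denotes conjugation of coefficients. Both rings are factorial and regular of dimension two. Their finitely generated reflexive modules are therefore projective, and hence free (by Seshadri's theorem \cite{Ses} in the polynomial case).

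Call a prime $\pi\in A$ {\it good} if every multiple $a=\bar a$ of $\pi$ that is nonnegative at real points is divisible by $\pi\bar\pi$. A prime $\pi=\bar\pi$ with a real arc of nonsingular zeros is good. Indeed, $\pi$ changes sign across the arc, so $a/\pi$ vanishes on it and is divisible by $\pi$. In (a) this covers all primes with infinitely many real zeros.

In (b) all primes are good. This is clear if $\pi$ and $\bar\pi$ are not associated. Otherwise, by Weierstrass preparation we may take $\pi=\bar\pi$. Conjugation then induces an antiholomorphic involution of the normalization $(\C,0)$ of the branch $\pi=0$, and its fixed points give the required arc.

Now let $H$ be Hermitian over $A$ and positive semidefinite at real points, and let a good prime $\pi$ divide $\det H\neq0$. Choose $w\in A^2\setminus\pi A^2$ with $Hw\in\pi A^2$. Then $\pi\bar\pi$ divides $w^*Hw$, so the form $u^*Hv$ takes values in $A$ on $\Lambda:=A^2+A\,w/\pi$. In other words $\Lambda\subset\Lambda^\#$, where $\#$ denotes the dual lattice for this form. It follows that $\Lambda^{\#\#}\subset\Lambda^\#=(\Lambda^{\#\#})^\#$.

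The module $\Lambda^{\#\#}$ is reflexive, hence free, and it strictly contains $A^2$. Its Gram matrix $H'$ in a basis has entries in $A$, and $H=C^*H'C$ for a matrix $C$ over $A$ whose determinant is not a unit. By continuity $H'\succeq0$ at real points, and $\det H'$ has fewer prime factors than $\det H$.

After finitely many such steps, $\det H'$ has no good prime factor. This proves (a). In (b), $\det H'$ is then a unit, so $H'$ has an analytic Cholesky factorization and $H=C^*C$ for a new matrix $C$. As $H$ is real, it remains to stack the real and imaginary parts of $C$.
\end{proof}

\section{Certificates of convexity}

\subsection{The planar case}

\begin{lemma}\label{lem-plane}
Let $f\in\R[X]$ be convex and depend on at most two linear forms. Let $b=M-\Vert X\Vert^2$ with $M>0$. Then there are SOS polynomials $\sigma_0,\sigma_1,\sigma_2\in\R[X,Y]$ with
\[D_f(X,Y)\,=\,\sigma_0+\sigma_1\,b(X)+\sigma_2\,b(Y).\]
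\end{lemma}

\begin{proof}
After a rotation we may assume $n\leq2$, since for $n>2$ the polynomial $M-X_1^2-X_2^2$ is $b$ plus an SOS. We claim that $\nabla^2f=S_0+bS_1$ with SOS matrices $S_0,S_1$.

If $n=1$, or if $f$ is not strictly convex, then by (F1) $f$ is an affine function plus a convex polynomial in one linear form. In that case $\nabla^2f$ is SOS.

Otherwise, (F2) and Lemma \ref{lem-factor}(a) give $\nabla^2f=C^THC$, where $H\succeq0$ is singular at only finitely many real points. Let $\mathcal P$ consist of those in the disc $\{b\geq0\}$, and define $\omega$ as in Lemma \ref{lem-global}. By {\L}ojasiewicz's inequality, for large $k$ we have $H\succeq2\omega I$ near each $p\in\mathcal P$. By Lemma \ref{lem-factor}(b), $H-\omega I=C_p^TC_p$ near $p$, with $C_p$ analytic. Choose a matrix polynomial $\widetilde C$ that agrees with each $C_p$ to order $2k$ at $p$. Lemma \ref{lem-global}(a), applied to the disc with $\Sigma=\widetilde C^T\widetilde C$, gives $H\in Q(b)$. This proves the claim.

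Now integrate as in \cite{HN}. Insert the claim in (\ref{bregman}) and use
\[b(Y+s(X-Y))\,=\,s\,b(X)+(1-s)\,b(Y)+s(1-s)\Vert X-Y\Vert^2.\]
The SOS polynomials of bounded degree form a closed convex cone, so the resulting integrals are SOS.
\end{proof}

\begin{theorem}\label{th-cert2}
If $n\leq2$, every description that satisfies Assumption \ref{ass} has a certificate of convexity.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem-plane} and $b\in Q(g)$ to the identity
\begin{equation}\label{tangent}
\langle\nabla g_j(Y),X-Y\rangle\,=\,g_j(X)-g_j(Y)+D_{-g_j}(X,Y).
\end{equation}
This gives (\ref{cert}).
\end{proof}

\subsection{A counterexample in dimension three}

\begin{theorem}\label{th-cert3}
There is $g\in\R[X_1,X_2,X_3]$ such that the description $\K=\{g\geq0\}$ satisfies Assumption \ref{ass} and has no certificate of convexity.
\end{theorem}

A polynomial can vanish to order two on the curve $(t^3,t^4,t^5)$ without lying in the square of its ideal. Benoist \cite{Ben} used this classical fact to construct a nonnegative polynomial with a nonreal bad point. We arrange for such a polynomial to govern a curvature of a convex surface.

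Put
\[u:=1+2X_1^2+2X_2^2,\qquad z:=X_3,\qquad v:=2+X_1,\]
and give $u,z,v$ the weights $3,4,5$. A subscript $z$ denotes $\partial/\partial X_3$. Define
\begin{gather*}
h_0:=u^5-v^3,\qquad q:=h_0^2+(u^2z-v^2)^2,\qquad w:=\big(h_0^2+(z^5-v^4)^4\big)^2,\\
F:=uz^5-10u^2vz^3+10(u^5+v^3)z^2-15u^3v^2z+4u^6v.
\end{gather*}
Since $u\geq1$ on $\R^3$, both $q$ and $w$ have the real zero set
\[\Gamma\,:=\,\{x\in\R^3\::\:(u,z,v)=(t^3,t^4,t^5)\mbox{ for some }t\in\R\}.\]

The Hessian of $h_0$ in $(X_1,X_2)$ is at least $(20u^4-6|v|)I\succeq7I$, and $h_0(0)=-7$. So $h_0=0$ is a smooth oval in the plane, and $\Gamma$ is the graph of $v^2/u^2$ over it. The gradients of $h_0$ and $u^2z-v^2$ are independent along $\Gamma$. Hence on every ball, $q$ is bounded below by a positive multiple of ${\rm dist}(\cdot,\Gamma)^2$. Consequently, on every ball, a polynomial that vanishes on $\Gamma$ is $O(\sqrt q)$, and it is $O(q)$ if its gradient also vanishes on $\Gamma$.

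The polynomial $F$ is weighted homogeneous in $(u,z,v)$ of weight $23$, and
\begin{equation}\label{Fz}
\begin{aligned}
F_z&=5\,\big(uz^4-6u^2vz^2+4(u^5+v^3)z-3u^3v^2\big),\\
F_{zz}&=20\,\big(uz^3-3u^2vz+u^5+v^3\big).
\end{aligned}
\end{equation}
At $(u,z,v)=(1,1,1)$ the polynomials $F,F_z,F_{zz}$ vanish, and so do all first partial derivatives of $F_z$ and $F_{zz}$. By homogeneity,
\begin{equation}\label{vanish}
F=F_z=F_{zz}=0,\qquad\nabla F_z=\nabla F_{zz}=0\qquad\mbox{on }\Gamma.
\end{equation}
Fix $R$ such that $\Vert x\Vert<R/2$ on $\Gamma$, and let
\begin{equation}\label{defh}
h\,:=\,h_0+\epsilon\,(F+\lambda q^2)+\theta,\qquad\theta:=(\Vert X\Vert^2/R^2)^N\,w.
\end{equation}
By (\ref{vanish}), $h=h_z=h_{zz}=0$ on $\Gamma$. The term $\theta$ enforces convexity far from $\Gamma$; compare Kurdyka and Spodzieja \cite{KuS}.

\begin{lemma}\label{lem-convex}
If one chooses $\lambda$ large, then $\epsilon>0$ small, and then $N$ large, the polynomial $g:=-h$ satisfies Assumption \ref{ass}.
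\end{lemma}

\begin{proof}
First work on the ball $\Vert x\Vert\leq2R$. There $F_{zz}=O(q)$ by (\ref{vanish}), while $(q^2)_{zz}=2q_z^2+4u^4q\geq4q$. Fix $\lambda$ such that $G:=F+\lambda q^2$ satisfies $G_{zz}\geq q$ on the ball. The gradient of $G_z$ vanishes on $\Gamma$, so it is $O(\sqrt q)$. Hence there is $C$ such that for all $\xi=(\xi',\xi_3)\in\R^2\times\R$,
\[\xi^T\nabla^2G\,\xi\,\geq\,q\xi_3^2-2C\sqrt q\,\Vert\xi'\Vert|\xi_3|-C\Vert\xi'\Vert^2\,\geq\,\tfrac12q\xi_3^2-(C+2C^2)\Vert\xi'\Vert^2.\]
Put $h_1:=h_0+\epsilon G$. For small $\epsilon>0$ we have $\nabla h_1\neq0$ on $\Gamma$ and, for some $c>0$,
\begin{equation}\label{h1}
\xi^T\nabla^2h_1\,\xi\,\geq\,\Vert\xi'\Vert^2+\tfrac{\epsilon}{2}q\xi_3^2\,\geq\,c\,q\Vert\xi\Vert^2\qquad\mbox{for }\Vert x\Vert\leq2R.
\end{equation}

The polynomial $w$ and its derivatives of order at most two are $O(q)$. So for $\Vert x\Vert\leq R/2$ we have $\Vert\nabla^2\theta\Vert=O(N^24^{-N}q)$. By (\ref{h1}), $\nabla^2h\succeq0$ there for large $N$.

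For $\Vert x\Vert\geq R/2$ we have $w>0$. The leading form of $w$ is $(2^{10}(X_1^2+X_2^2)^{10}+X_3^{20})^2$, which is positive definite. So for some $C_1$, on this region,
\[\Vert\nabla w\Vert\leq C_1w/\Vert x\Vert,\qquad\Vert\nabla^2w\Vert\leq C_1w/\Vert x\Vert^2,\qquad w/\Vert x\Vert^2\geq1/C_1.\]
For a unit vector $\xi$, with $\mu:=\langle x,\xi\rangle/\Vert x\Vert$ and $N\geq2$, we obtain
\begin{align*}
\xi^T\nabla^2\theta\,\xi&\geq\frac{\theta}{\Vert x\Vert^2}\big(2N+4N(N-1)\mu^2-4NC_1|\mu|-C_1\big)\\
&\geq\frac{\theta}{\Vert x\Vert^2}\,(2N-2C_1^2-C_1).
\end{align*}
For large $N$ this is at least $(\Vert x\Vert/R)^{2N}$. Together with (\ref{h1}), it gives $\nabla^2h\succeq0$ for $R/2\leq\Vert x\Vert\leq2R$. For large $N$, $(\Vert x\Vert/R)^{2N}$ also exceeds the norm of the fixed matrix polynomial $\nabla^2h_1$ whenever $\Vert x\Vert\geq2R$. Thus $h$ is convex.

For large $N$ the leading form of $h$ is that of $\theta$, so $\{h\leq0\}$ is compact. On $\Gamma$ we have $h=0$ and $\nabla h=\nabla h_1\neq0$, so $h$ takes negative values.
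\end{proof}

\begin{proof}[Proof of Theorem \ref{th-cert3}]
Take $g=-h$ from Lemma \ref{lem-convex}. At the nonreal point $P:=(-2,\,3i/\sqrt2,\,0)$, the functions $u,z,v$ vanish and are local coordinates. Taylor expansion at $P$ embeds $\R[X]$ in $\mathcal O:=\C[[u,z,v]]$. The {\it order} of a series is the least weight of its monomials, and its {\it initial form} is its part of that weight. Initial forms are multiplicative. The series $q^2$ and $\theta$ have order at least $40$. Hence $h,h_z,h_{zz}$ have the initial forms $h_0,\epsilon F_z,\epsilon F_{zz}$, of weights $15,19,15$.

\smallskip
{\it Step 1. If $s\in\R[X]$ vanishes on $\Gamma$, then $s$ has order at least $8$.}
Let $\rho(t):=\frac12(t^3-1)-(t^5-2)^2$. Then $\Gamma$ consists of the real points $(t^5-2,x_2,t^4)$ with $x_2^2=\rho(t)$. Write
\[s(t^5-2,X_2,t^4)\,\equiv\,s_0(t)+s_1(t)X_2\pmod{X_2^2-\rho(t)}.\]
Since $\rho>0$ near $t=2^{1/5}$, the polynomials $s_0$ and $s_1$ vanish on an interval, and so are zero. Thus $s$ also vanishes at the complex points of the curve. As $\rho(0)=-9/2$, these include the branch $(u,z,v)=(t^3,t^4,t^5)$ through $P$. The monomials of weight less than $8$ are $1,u,z,v,u^2,uz$. They have distinct weights, so none of them occurs in $s$.

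\smallskip
{\it Step 2. If $s\in\R[X]$ vanishes on the real surface $\{h=0\}$, then $s\in h\mathcal O$.}
The curve $\Gamma$ is connected and analytic, so some irreducible factor $\pi\in\R[X]$ of $h$ vanishes on it. Since $\nabla h\neq0$ on $\Gamma$, the factor $\pi$ has a nonsingular real zero. Therefore $\pi$ divides $s$ \cite[Theorem 4.5.1]{BCR}. By Step 1, $\pi$ is not a unit of $\mathcal O$. The initial form $u^5-v^3$ of $h$ is irreducible, so $h/\pi$ is a unit of $\mathcal O$.

\smallskip
{\it Step 3.} A certificate would be an identity
\[\sigma(X,Y)\,h(X)-\langle\nabla h(Y),X-Y\rangle\,\equiv\,\sum_is_i(X,Y)^2\pmod{h(Y)}.\]
Substitute $(X+Te_3,X)$ for $(X,Y)$, where $e_3=(0,0,1)$. Expand $\sigma=\sum_k\sigma_kT^k$ and $s_i=\sum_ks_{ik}T^k$. The coefficients of $1,T,T^2$ give, modulo $h$ in $\R[X]$,
\begin{align}
0&\equiv\textstyle\sum_is_{i0}^2,\label{T0}\\
(\sigma_0-1)\,h_z&\equiv\textstyle2\sum_is_{i0}s_{i1},\label{T1}\\
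\tfrac12\sigma_0h_{zz}+\sigma_1h_z&\equiv\textstyle\sum_is_{i1}^2+2\sum_is_{i0}s_{i2}.\label{T2}
\end{align}
By (\ref{T0}), each $s_{i0}$ vanishes on $\{h=0\}$, so $s_{i0}\in h\mathcal O$. Evaluating (\ref{T2}) on $\Gamma$ shows that each $s_{i1}$ vanishes on $\Gamma$. By Step 1, $\sum_is_{i1}^2$ has order at least $16$.

By (\ref{Fz}), $F_z$ contains the monomial $uz^4$ and $F_{zz}$ contains $uz^3$. So neither is a multiple of $u^5-v^3$. In particular $h_z\notin h\mathcal O$, and (\ref{T1}) forces $\sigma_0(P)=1$. The series
\[\tfrac12\sigma_0h_{zz}+\sigma_1h_z-\sum_is_{i1}^2\]
therefore has initial form $\frac\epsilon2F_{zz}$, of weight $15$. By (\ref{T2}) it lies in $h\mathcal O$. So $F_{zz}$ is a multiple of $u^5-v^3$, a contradiction.
\end{proof}

\subsection{Changing the description}
Theorem \ref{th-cert3} concerns one description of a set. In dimension four the obstruction can belong to the set itself.

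\begin{theorem}\label{th-cert4}
There is $g\in\R[X_1,\ldots,X_4]$ of degree six, satisfying Assumption \ref{ass}, such that no nondegenerate description of $\K=\{g\geq0\}$ by finitely many polynomials, concave or not, has a certificate of convexity.
\end{theorem}

\begin{proof}
By \cite{AP} there is a convex ternary sextic form $f$ that is not SOS-convex, and $D_f(X,Y)$ is then not SOS. The SOS-convex sextics form a closed cone. So after adding a small multiple of $\Vert X\Vert^6$, we may assume that $f$ is positive definite. Then $g:=2X_4-X_4^2-f(X_1,X_2,X_3)$ satisfies Assumption \ref{ass}. Near $0$, $\K$ is the epigraph of $\phi:=1-\sqrt{1-f}=\frac12f+O(\Vert x\Vert^{12})$.

Let $g_1,\ldots,g_m$ be a nondegenerate description of $\K$. The analytic germs $h_k(x):=g_k(x,\phi(x))$ are nonnegative and their product is zero. Hence $h_j=0$ for some $j$. It follows that $\nabla g_j(y,\phi(y))=e(y)(-\nabla\phi(y),1)$ with $e$ analytic, and $e(0)>0$ by nondegeneracy. Restricting (\ref{cert}) to pairs of points of the graph would give
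\[e(y)\,D_\phi(x,y)\,=\,\sum_is_i(x,y)^2\,p_i,\]
where each $s_i$ is analytic and each $p_i$ is one of $1$, $h_k(x)$, $h_k(y)$.

All summands are nonnegative near $0$, so their forms of lowest degree cannot cancel. Denoting these forms by hats, we get $\frac12e(0)D_f=\sum_i\hat s_i^2\hat p_i$, where the sum runs over the summands whose lowest form has degree six. Each $\hat p_i$ is a nonzero, nonnegative ternary form. As $D_f(x,x)=0$, each $\hat s_i$ vanishes on the diagonal, so $\deg\hat p_i\leq4$. By Hilbert's theorem, $\hat p_i$ is SOS. Hence $D_f$ is SOS, a contradiction.
\end{proof}

\section{Exactness of the moment relaxations}

\subsection{The three-dimensional case}

\begin{theorem}\label{th-rep3}
Let $n\leq3$ and let Assumption \ref{ass} hold. Then $\K_r=\K$ for all sufficiently large $r$.
\end{theorem}

By Theorem \ref{th-cert3}, we cannot expect representations of the tangent planes that are polynomial in the point of tangency. Local continuity in that point is enough.

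\begin{lemma}\label{lem-jet}
Let $\phi$ be analytic and strictly convex near $0\in\R^2$. There are $k\geq1$, $c>0$ and SOS polynomials $\sigma_y\in\R[Z_1,Z_2]$, of bounded degree and continuous in $y$, such that for all $y$ near $0$,
\[D_\phi(y+Z,y)\,\equiv\,\sigma_y(Z)+c\,\Vert Z\Vert^{2k}\pmod{(Z_1,Z_2)^{2k+1}}.\]
\end{lemma}

\begin{proof}
By (F2) and Lemma \ref{lem-factor}(b), $\nabla^2\phi=C^TC$ with $C$ analytic. Expand $C(y+Z)Z=\sum_{j\geq1}w_j(y;Z)$, where $w_j$ is a vector of forms of degree $j$ in $Z$. By (\ref{bregman}),
\[D_\phi(y+Z,y)\,=\,\sum_{i,j\geq1}\gamma_{ij}\,\langle w_i,w_j\rangle,\qquad\gamma_{ij}:=\int_0^1(1-s)s^{i+j-2}\,ds.\]
The $w_j(0;\cdot)$ have no common zero on the unit circle, since otherwise $\phi$ would be affine on a segment. By compactness, this is already true of $w_1,\ldots,w_k$ for some $k$. So there is $\delta>0$ such that, for $y$ near $0$, the binary form
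\[W_y\,:=\,\sum_{j=1}^k\Vert Z\Vert^{2(k-j)}\Vert w_j\Vert^2-\delta\Vert Z\Vert^{2k}\]
is nonnegative, and hence SOS.

The Gram matrix $(\gamma_{ij})_{i,j\leq2k}$ is at least $\eta I$ for some $\eta>0$. Modulo $(Z_1,Z_2)^{2k+1}$ we have
\[D_\phi(y+Z,y)\,\equiv\,\Big(\sum_{i,j\leq2k}\gamma_{ij}\langle w_i,w_j\rangle-\eta\sum_{j\leq k}\Vert w_j\Vert^2\Big)+\eta\sum_{j\leq k}\Vert w_j\Vert^2,\]
and the expression in parentheses is SOS. Modulo the same ideal,
\[\sum_{j\leq k}\Vert w_j\Vert^2\,\equiv\,\sum_{j<k}\big(1-\tfrac12\Vert Z\Vert^{2(k-j)}\big)^2\Vert w_j\Vert^2+W_y+\delta\Vert Z\Vert^{2k}.\]
This proves the lemma with $c=\eta\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-rep3}]
Fix $j$. Let $S:=\{y\in\K:g_j(y)=0\}$ and $\ell_y:=\langle\nabla g_j(y),X-y\rangle$. We shall find $r$ such that
\begin{equation}\label{uniform}
\ell_y\in Q_r(g)\qquad\mbox{for all }y\in S.
\end{equation}
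If $g_j$ depends on at most two linear forms, this follows from (\ref{tangent}) and Lemma \ref{lem-plane} with $Y=y$.

Otherwise $n=3$, and by (F1) $g_j$ is constant on no segment. By concavity, $0\leq g_j\leq\ell_y$ on $\K$. So $\ell_y>0$ on $\K\setminus\{y\}$, for a second zero would make $g_j$ vanish on a segment. As $S$ is compact, it suffices to prove (\ref{uniform}) near a given $y_0\in S$.

After a rigid motion and a positive scaling of $g_j$, we may assume $y_0=0$ and $\nabla g_j(0)=(0,0,1)$. Let a prime denote the first two coordinates. Near $0$ we have $g_j=e(X)(X_3-\phi(X'))$, with $e>0$ and $\phi$ analytic. The function $\phi$ is convex because $\{g_j\geq0\}$ is convex. It is strictly convex because its graph contains no segment. For $y\in S$ near $0$,
\[\frac{\ell_y}{e(y)}\,=\,\frac{g_j}{e}+D_\phi(X',y').\]

Take $k,c,\sigma_{y'}$ from Lemma \ref{lem-jet} and put $Z:=X-y$. Write $(\Vert Z'\Vert^2+g_j^2)^k=\Vert Z'\Vert^{2k}+\kappa_yg_j$, where the polynomial $\kappa_y$ is a multiple of $g_j$. The function $1/e-c\kappa_y$ is positive at $y$. Let $t_y$ be the Taylor polynomial of degree $2k$ at $y$ of its square root. Since $g_j\equiv\ell_y$ modulo $\m_y^2$, we obtain
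\[\frac{\ell_y}{e(y)}\,\equiv\,t_y^2\,g_j+\sigma_{y'}(Z')+c\,(\Vert Z'\Vert^2+\ell_y^2)^k\pmod{\m_y^{2k+1}}.\]
For $y=0$ the quadratic form $\Vert Z'\Vert^2+\ell_y^2$ equals $\Vert Z\Vert^2$. For $y$ near $0$ it is therefore $\frac12\Vert Z\Vert^2$ plus an SOS, and its $k$th power is $2^{-k}\Vert Z\Vert^{2k}$ plus an SOS. Lemma \ref{lem-global}(b) now applies to $E_y:=\ell_y/e(y)$ and proves (\ref{uniform}).

Finally, take $r$ large enough for all $j$, and let a linear polynomial $f$ attain its minimum on $\K$ at $y$. By Slater's condition there are Karush-Kuhn-Tucker multipliers $\lambda_j\geq0$ with
\[f-f^*\,=\sum_{j\,:\,g_j(y)=0}\lambda_j\,\langle\nabla g_j(y),X-y\rangle\,\in\,Q_r(g).\]
Hence $f\geq f^*$ on $\K_r$. Since $f$ is arbitrary and $\K$ is closed and convex, $\K_r=\K$.
\end{proof}

\subsection{A counterexample in dimension four}
We first find a ternary form that is not SOS but is convex in logarithmic coordinates. Substituting high powers of the variables then produces ordinary convexity. Taking the powers pairwise coprime keeps the polynomial from becoming SOS.

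In the variables $U=(U_1,U_2,U_3)$, consider the monomials of the Choi-Lam sextic,
\[A_0:=U_1^2U_2^2U_3^2,\qquad A_1:=U_1^4U_2^2,\qquad A_2:=U_2^4U_3^2,\qquad A_3:=U_3^4U_1^2.\]
They satisfy $A_1A_2A_3=A_0^3$. Let
\begin{equation}\label{defp}
p\,:=\,A_1^2+A_2^2+A_3^2+10^4A_0(A_1+A_2+A_3)-700A_0^2.
\end{equation}
The form $p$ is nonnegative, because $A_1+A_2+A_3\geq3A_0$. Put $\vartheta_i:=U_i\,\partial/\partial U_i$, and let $\mathcal H_P:=(\vartheta_i\vartheta_jP)_{i,j}$ for a polynomial $P$. For a monomial, $\xi^T\mathcal H_{U^\alpha}\,\xi=\langle\alpha,\xi\rangle^2U^\alpha$.

\begin{lemma}\label{lem-p}
{\rm (a)} The form $p$ is not SOS. {\rm (b)} $\mathcal H_p\succeq0$ on $\R^3$.
\end{lemma}

\begin{proof}
(a) In an SOS decomposition of $p$, only monomials from half the Newton polytope of $p$ occur \cite{Rez}. This triangle contains ten monomials. They are $A_0,\ldots,A_3$ and the monomials $B_i,C_i$ defined by $B_i^2=A_0A_i$ and $C_i^2=A_jA_k$, where $\{i,j,k\}=\{1,2,3\}$. Note that $B_iC_i=A_0^2$. Their exponents fall into four classes modulo $2$, namely $\{A_0,\ldots,A_3\}$ and the three pairs $\{B_i,C_i\}$.

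Define a linear functional by
\[L(A_0^2):=1,\qquad L(A_0A_i):=\tfrac1{100},\qquad L(A_iA_j):=100\qquad(1\leq i,j\leq3),\]
and by $L:=0$ on all other monomials. Let $s=\sum_{i=0}^3\lambda_iA_i+\sum_{i=1}^3(\mu_iB_i+\nu_iC_i)$ and $\lambda:=\lambda_1+\lambda_2+\lambda_3$. Then
\[L(s^2)\,=\,\lambda_0^2+\tfrac1{50}\lambda_0\lambda+100\lambda^2+\sum_{i=1}^3\big(\tfrac1{10}\mu_i+10\nu_i\big)^2\,\geq\,0.\]
However, $L(p)=300+300-700<0$.

(b) By continuity we may assume $U_1U_2U_3\neq0$. Put $t_i:=A_i/A_0>0$, so that $t_1t_2t_3=1$. Let $\alpha_i$ be the exponent of $A_i$, and let $\xi\in\R^3$. If $\langle\alpha_0,\xi\rangle=0$, no term of $\xi^T\mathcal H_p\,\xi$ is negative. Otherwise scale $\xi$ so that $\langle2\alpha_0,\xi\rangle=1$, and put $a_i:=\langle\alpha_0+\alpha_i,\xi\rangle$. Then $a_1+a_2+a_3=3$, and we must show that
\[T_1+T_2+T_3\geq700,\qquad\mbox{where }T_i:=10^4t_ia_i^2+t_i^2(2a_i-1)^2.\]

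Suppose the sum is less than $700$, and let $t_3$ be the smallest $t_i$. Minimizing over $a_i$ gives $T_i\geq10^4t_i^2/(10^4+4t_i)$. Hence $t_i<27$, and then $T_i\geq0.98\,t_i^2$. We also have $\sum_it_ia_i^2<0.07$, so the Cauchy-Schwarz inequality gives
\[9\,\leq\,\Big(\sum_it_ia_i^2\Big)\Big(\sum_i1/t_i\Big)\,<\,0.21/t_3.\]
Thus $t_1t_2=1/t_3>42$, which forces $t_1,t_2>3/2$. It follows that $|a_1|,|a_2|<1/4$ and $a_3>5/2$. But then
\[T_1+T_2+T_3\,\geq\,1.96\,t_1t_2+62500\,t_3\,\geq\,2\sqrt{1.96\cdot62500}\,=\,700,\]
a contradiction.
\end{proof}

The SOS forms of degree $12$ form a closed cone. So we can fix $\tau>0$ such that $P:=p+\tau\Vert U\Vert^{12}$ is not SOS.

\begin{lemma}\label{lem-f}
For all sufficiently large, pairwise coprime integers $N_1,N_2,N_3$, the polynomial
\[f\,:=\,P(X_1^{N_1},X_2^{N_2},X_3^{N_3})\]
is convex, coercive and nonnegative, with $f(0)=0$. It is not a sum of squares in $\R[[X_1,X_2,X_3]]$.
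\end{lemma}

\begin{proof}
As $P$ is a positive definite form, $f$ is coercive and nonnegative, and $f(0)=0$. Let $\Delta:=\Vert U\Vert^{10}\,{\rm diag}(U_1^2,U_2^2,U_3^2)$. Direct differentiation gives $\mathcal H_{\Vert U\Vert^{12}}\succeq24\Delta$, so $\mathcal H_P\succeq24\tau\Delta$ by Lemma \ref{lem-p}(b). As $P$ is even in each variable, $U_i^2$ divides $\vartheta_iP$. Hence ${\rm diag}(|\vartheta_iP|)\preceq C\Delta$ for some $C$. With $U_i=x_i^{N_i}$ we get
\[\Big(\frac{x_ix_j}{N_iN_j}\,\frac{\partial^2f}{\partial x_i\partial x_j}\Big)_{i,j}\,=\,\mathcal H_P-{\rm diag}\Big(\frac{\vartheta_iP}{N_i}\Big)\,\succeq\,\Big(24\tau-\frac{C}{\min_iN_i}\Big)\Delta.\]
So for large $N_i$ we have $\nabla^2f\succeq0$ off the coordinate planes, and by continuity everywhere.

Give $X_i$ the weight $1/N_i$, so that $f$ is homogeneous of weight $12$. Suppose that $f$ is a sum of squares of power series. The parts of lowest weight cannot cancel, so $f=\sum_ks_k^2$ with polynomials $s_k$ homogeneous of weight $6$. A monomial $X^\beta$ of weight $6$ satisfies $\sum_i\beta_i/N_i=6$. By coprimality, $N_i$ divides $\beta_i$ for each $i$. So each $s_k$ is a sextic form in the $X_i^{N_i}$, and $P$ is SOS, a contradiction.
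\end{proof}

\begin{theorem}\label{th-rep4}
With $f$ as in Lemma \ref{lem-f}, the polynomial
\[g\,:=\,2X_4-X_4^2-f(X_1,X_2,X_3)\]
satisfies Assumption \ref{ass}. For the description $\K=\{g\geq0\}\subset\R^4$, one has $\K_r\neq\K$ at every order $r$.
\end{theorem}

\begin{proof}
The polynomial $g$ is concave, $g(0,0,0,1)=1$, and $\K$ is compact. The minimum of $X_4$ on $\K$ is $0$. If $\K_r=\K$, then (\ref{duality}) gives $X_4=\sigma_0+\sigma_1g$ with $\sigma_0,\sigma_1$ SOS. Substitute for $X_4$ the power series $\phi:=1-\sqrt{1-f}$. Then $g$ becomes $0$, so $\phi$ is a sum of squares of power series. Since $2-\phi$ is the square of a power series, $f=\phi\,(2-\phi)$ is also such a sum. This contradicts Lemma \ref{lem-f}.
\end{proof}

\subsection{Finite convergence and Jensen's inequality}
Lasserre \cite{L09} proved the inequality $L_\y(f)\geq f(L_\y(X))$ for SOS-convex $f$. It was extended in \cite{DL} to polynomials whose Hessian lies in $Q(g)$, for SOS-concave $g_j$. For general convex $f$ the answer again depends on the dimension.

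\begin{corollary}\label{cor-jensen}
{\rm (a)} Let $n\leq2$, let Assumption \ref{ass} hold and let $f\in\R[X]$ be convex. For all large $r$, every feasible $L_\y$ of order $r$ satisfies $L_\y(f)\geq f(L_\y(X))$, and $\inf\Q_r=f^*$.

{\rm (b)} Let $n=3$, let $\K=\{1-\Vert x\Vert^2\geq0\}$ and let $f$ be as in Lemma \ref{lem-f}. At every order $r\geq\frac12\deg f$, some feasible $L_\y$ satisfies $L_\y(f)<f^*\leq f(L_\y(X))$.
\end{corollary}

\begin{proof}
(a) For large $r$ we have $\K_r=\K$ and, by Lemma \ref{lem-plane}, $D_f(X,x)\in Q_r(g)$ for all $x\in\K$. With $x:=L_\y(X)\in\K$, we get $L_\y(f)-f(x)=L_\y(D_f(X,x))\geq0$. In particular $L_\y(f)\geq f^*$.

(b) Here $f^*=0$. Since $1-\Vert X\Vert^2$ is the square of a power series, $f\notin Q(g)$ by Lemma \ref{lem-f}. Now use (\ref{duality}).
\end{proof}

The finite convergence in (a) also follows from Scheiderer's theorem on surfaces \cite{Sch06}, applied to the Lagrangian on a disc.

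\begin{remark}
{\rm Theorems \ref{th-cert3} and \ref{th-rep4} and Corollary \ref{cor-jensen}(b) extend to all higher dimensions. Add new variables $X_i$ with the constraints $1-X_i^2\geq0$. Assumption \ref{ass} is preserved. Setting the new variables to zero in (\ref{cert}), or in a representation $f-f^*\in Q_r(g)$, gives an identity of the same kind for the original example.}
\end{remark}

\section{Conclusion}

Under Assumption \ref{ass} alone, the certificate of convexity is guaranteed exactly for $n\leq2$, and an exact moment relaxation exactly for $n\leq3$. Beyond these dimensions the curvature and SOS hypotheses of \cite{HN,KS,L09} cannot simply be omitted, even for a smooth, strictly convex body defined by one concave polynomial.

Theorem \ref{th-rep4} concerns the moment relaxations of a given description, and does not exclude other semidefinite representations of the same set. We do not know whether redundant constraints can always restore the certificate in $\R^3$, or exactness in $\R^4$. It would also be interesting to find the least degrees for which Theorems \ref{th-cert3} and \ref{th-rep4} hold.

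\begin{thebibliography}{99}

\bibitem{AP} A. A. Ahmadi and P. A. Parrilo, A complete characterization of the gap between convexity and SOS-convexity, {\it SIAM J. Optim.} 23 (2013), 811--833.

\bibitem{Ben} O. Benoist, On the bad points of positive semidefinite polynomials, {\it Math. Z.} 300 (2022), 3383--3403.

\bibitem{Ble} G. Blekherman, Convex forms that are not sums of squares, arXiv:0910.0656, 2009.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\it Real Algebraic Geometry}, Springer, 1998.

\bibitem{dKL} E. de Klerk and M. Laurent, On the Lasserre hierarchy of semidefinite programming relaxations of convex polynomial optimization problems, {\it SIAM J. Optim.} 21 (2011), 824--832.

\bibitem{DL} S. Djura\v{s}inovi\'c and J. B. Lasserre, Finite convergence of the Moment-SOS hierarchy under hidden convexity, arXiv:2603.00284, 2026.

\bibitem{ElK} B. El Khadir, On sum of squares representation of convex forms and generalized Cauchy-Schwarz inequalities, {\it SIAM J. Appl. Algebra Geom.} 4 (2020), 377--400.

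\bibitem{Fer} J. F. Fernando, On the Pythagoras numbers of real analytic rings, {\it J. Algebra} 243 (2001), 321--338.

\bibitem{FRS} J. F. Fernando, J. M. Ruiz and C. Scheiderer, Sums of squares of linear forms, {\it Math. Res. Lett.} 13 (2006).

\bibitem{GN} J. Gouveia and T. Netzer, Positive polynomials and projections of spectrahedra, {\it SIAM J. Optim.} 21 (2011), 960--976.

\bibitem{HN} J. W. Helton and J. Nie, Semidefinite representation of convex sets, {\it Math. Program.} 122 (2010), 21--64.

\bibitem{KS} T.-L. Kriel and M. Schweighofer, On the exactness of Lasserre relaxations for compact convex basic closed semialgebraic sets, {\it SIAM J. Optim.} 28 (2018), 1796--1816.

\bibitem{KuS} K. Kurdyka and S. Spodzieja, Convexifying positive polynomials and sums of squares approximation, {\it SIAM J. Optim.} 25 (2015), 2512--2536.

\bibitem{L01} J. B. Lasserre, Global optimization with polynomials and the problem of moments, {\it SIAM J. Optim.} 11 (2001), 796--817.

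\bibitem{Lsdr} J. B. Lasserre, Convex sets with semidefinite representation, {\it Math. Program.} 120 (2009), 457--477.

\bibitem{L09} J. B. Lasserre, Convexity in semialgebraic geometry and polynomial optimization, {\it SIAM J. Optim.} 19 (2009), 1995--2014; arXiv:0806.3784.

\bibitem{L10} J. B. Lasserre, Certificates of convexity for basic semi-algebraic sets, {\it Appl. Math. Lett.} 23 (2010), 912--916.

\bibitem{MW} Y. Mao and J. Wang, Every convex ternary sextic is a sum of squares, arXiv:2612.18636, 2026.

\bibitem{NPS} T. Netzer, D. Plaumann and M. Schweighofer, Exposed faces of semidefinitely representable sets, {\it SIAM J. Optim.} 20 (2010), 1944--1955.

\bibitem{Rez} B. Reznick, Extremal PSD forms with few terms, {\it Duke Math. J.} 45 (1978), 363--374.

\bibitem{Sau} J. Saunderson, A convex form that is not a sum of squares, {\it Math. Oper. Res.} 48 (2023), 569--582.

\bibitem{Sch06} C. Scheiderer, Sums of squares on real algebraic surfaces, {\it Manuscripta Math.} 119 (2006), 395--410.

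\bibitem{SH} C. W. Scherer and C. W. J. Hol, Matrix sum-of-squares relaxations for robust semi-definite programs, {\it Math. Program.} 107 (2006), 189--211.

\bibitem{Schm} K. Schm\"udgen, The $K$-moment problem for compact semi-algebraic sets, {\it Math. Ann.} 289 (1991), 203--206.

\bibitem{Ses} C. S. Seshadri, Triviality of vector bundles over the affine space $K^2$, {\it Proc. Nat. Acad. Sci. U.S.A.} 44 (1958), 456--458.

\end{thebibliography}

\end{document}
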